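# On Optimal Indefinite Polynomial Preconditioners: An Elementary Proof of Freund's Theorem

Claude

*Autonomous unpublished manuscript*

Consider a Hermitian matrix whose spectrum is enclosed in two nondegenerate intervals, one on each side of the origin. Freund's theorem states that, among the indefinite polynomial preconditioners of at most a given degree, there is one with smallest asymptotic convergence factor, and that it solves a two-parameter Chebyshev approximation problem. We give a short, self-contained proof. It rests on two inequalities for polynomials and on compactness, and it needs no Green's function, conformal map, or theta function. The exceptional case in the theorem's strict inequality has to be understood up to a positive scalar factor, and we state it in this form.

Subject Classification: 65F10, 41A10, 41A50.

Key words: Indefinite Hermitian matrices, polynomial preconditioning, asymptotic convergence factor, Chebyshev approximation.

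## 1. Introduction

Polynomial preconditioning replaces a linear system $Ax=y$ by $s(A)Ax=s(A)y$, where $s$ is a polynomial of low degree. Suppose that $A$ is Hermitian and that its eigenvalues lie in

$$S:=[a,b]\cup[c,d],\qquad c<d<0<a<b. \tag{1}$$

If $s$ is real and positive on $S$, then $s(A)A$ is Hermitian with the same inertia as $A$, and the minimal residual method [8] applies. The usual bound for its residuals decays at a geometric rate $\kappa(s)$, the asymptotic convergence factor of the image of $S$ under $\lambda s(\lambda)$.

Freund [4] posed the problem of minimizing $\kappa(s)$ over all such $s$ of bounded degree. His main result [4, Theorem 4] says that a minimizer exists and is obtained from a weighted Chebyshev approximation problem by optimizing two parameters. His proof has four ingredients:

- a formula for the convergence factor, derived from the Green's function by elliptic and theta functions;
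- a comparison theorem of Eiermann, Li, and Varga [2];
- the continuity of the approximation error in the two parameters;
- an analysis of the boundary of the parameter domain.

We know of no essentially different proof. The subject is treated further in the journal article [5] and the book [3], which were not available to us for comparison. All our references to Freund's argument are to the report [4].

The aim of this note is to prove the theorem directly from the definition of the convergence factor. Two ideas make this possible. First, we minimize over normalized polynomials, which form a compact set, rather than over the parameters. Only lower semicontinuity is then needed, and this follows from the classical bound for the growth of a polynomial outside an interval. Second, the required strict monotonicity follows from multiplying two Möbius perturbations of a polynomial. We keep Freund's own device of comparing a preconditioner with the best approximation having the same parameters.

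Section 2 contains the two estimates, and Section 3 sets up the approximation problem. In Section 4 we prove the theorem and comment on three points in [4] that need correction or completion. Section 5 contains concluding remarks.

The set (1) and an integer $l\ge1$ are fixed throughout. We write $\Pi_n$ for the real polynomials of degree at most $n$, and $\|q\|_K:=\max_{x\in K}|q(x)|$.

## 2. Two estimates for the asymptotic convergence factor

For a nonempty compact set $K\subset\mathbb R$, put

$$E_n(K):=\inf\{\|q\|_K \mid q\in\Pi_n,\ q(0)=1\},\qquad \kappa(K):=\lim_{n\to\infty}E_n(K)^{1/n}. \tag{2}$$

The limit exists because $E_{m+n}(K)\le E_m(K)E_n(K)$. For two intervals separated by the origin, (2) is the definition used in [4]. The following properties are immediate:

(i) $\kappa(K)\le1$, with equality if $0\in K$.

(ii) $\kappa(K')\le\kappa(K)$ if $K'\subset K$.

(iii) $\kappa(\alpha K)=\kappa(K)$ for $\alpha>0$.

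**Lemma.** *Let $K$ be the union of two nondegenerate compact intervals, which may overlap and may contain $0$.*

*a) For $\rho>1$, let $K_\rho$ arise from $K$ by stretching each interval about its midpoint by the factor $(\rho+\rho^{-1})/2$. Then $\kappa(K_\rho)\le\rho\,\kappa(K)$. In particular, $\kappa(K)>0$.*

*b) If $K'$ is a nonempty compact subset of the interior of $K$ and $0\notin K'$, then $\kappa(K')<\kappa(K)$.*

**Proof:** a) Let $q\in\Pi_n$. The polynomial $z^nq\big((z+z^{-1})/2\big)$ is bounded in modulus by $\|q\|_{[-1,1]}$ on the unit circle, hence also in the unit disk. Every real $x$ with $|x|\le(\rho+\rho^{-1})/2$ equals $(z+z^{-1})/2$ for some complex $z$ with $\rho^{-1}\le|z|\le1$. Therefore $|q(x)|\le\rho^n\|q\|_{[-1,1]}$.

Applying this to each interval after an affine change of variable gives $\|q\|_{K_\rho}\le\rho^n\|q\|_K$, and thus $\kappa(K_\rho)\le\rho\,\kappa(K)$. For large $\rho$ we have $0\in K_\rho$, so $\kappa(K)\ge1/\rho$ by (i).

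b) Set $\delta:=\min_{x\in K'}|x|>0$. Since $K'$ is compact and lies in the interior of $K$, there is an $\varepsilon>0$ such that

$$\varepsilon|x|<1\quad\text{and}\quad \frac{x}{1\pm\varepsilon x}\in K\qquad\text{for all }x\in K'.$$

For $q\in\Pi_n$ with $q(0)=1$, define

$$Q(x):=(1-\varepsilon^2x^2)^n\;q\Big(\frac{x}{1+\varepsilon x}\Big)\,q\Big(\frac{x}{1-\varepsilon x}\Big). \tag{3}$$

The first factor clears all denominators, so $Q\in\Pi_{2n}$. Moreover, $Q(0)=1$ and $\|Q\|_{K'}\le(1-\varepsilon^2\delta^2)^n\|q\|_K^2$. Hence $E_{2n}(K')\le(1-\varepsilon^2\delta^2)^nE_n(K)^2$. Taking $2n$-th roots and using $\kappa(K)>0$, we obtain

$$\kappa(K')\le\sqrt{1-\varepsilon^2\delta^2}\;\kappa(K)<\kappa(K).\qquad ■$$

Part b), with $K'=S$ and $K$ a large interval, shows that

$$\kappa(S)<1. \tag{4}$$

**Remark 1.** The growth bound in a) is classical and goes back to Chebyshev and Bernstein. Hilmar [6, Lemma 3 and Theorem 1] uses it in the same way to prove the continuity of the monic integer transfinite diameter, following a statement of Borwein and Erdélyi [1]. For the sets needed below, the conclusion of b) is contained in [2, Proposition 3], as quoted in [4, Proposition 2]. We have not seen the proof by means of (3) elsewhere.

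## 3. The weighted Chebyshev approximation problem

Let $\mu\in\mathbb R$ and $w>0$. Set $f=1$, $\omega=1$ on $[a,b]$, and $f=\mu$, $\omega=w$ on $[c,d]$. Freund's approximation problem is

$$\gamma_l(\mu,w):=\min_{s\in\Pi_{l-1}}\|\omega\,(f-\lambda s)\|_S. \tag{5}$$

The statement of the theorem presupposes that (5) has exactly one solution. This is a case of Haar's theorem (see [7]), and we include the standard argument for completeness.

**Proposition.** *Problem (5) has a unique solution, denoted by $s_l^\star(\cdot\,;\mu,w)$.*

**Proof:** A solution exists because $\Pi_{l-1}$ is finite-dimensional. Suppose that $s_1\ne s_2$ are both solutions. Then $\gamma:=\gamma_l(\mu,w)>0$, and $s:=(s_1+s_2)/2$ is a solution as well. Put $e:=\omega(f-\lambda s)$ and $X:=\{\lambda\in S\mid |e(\lambda)|=\gamma\}$.

On $X$, the errors of $s_1$ and $s_2$ lie in $[-\gamma,\gamma]$ and have mean $\pm\gamma$, so they agree. Since $0\notin S$, it follows that $s_1=s_2$ on $X$, and $X$ has at most $l-1$ points. By interpolation, there is an $r\in\Pi_{l-1}$ with $\omega\lambda r=e$ on $X$.

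The set $U:=\{\lambda\in S\mid |e-\omega\lambda r|<\gamma\}$ is open in $S$ and contains $X$. The error of $s+tr$ is $(1-t)e+t(e-\omega\lambda r)$. On $U$, its modulus is less than $\gamma$ for $0<t<1$. On the compact set $S\setminus U$ we have $|e|<\gamma$, so the same holds there for small $t>0$. This contradicts the definition of $\gamma$. ■

For $s\in\Pi_{l-1}$, write $p_s(\lambda):=\lambda s(\lambda)$. For $t\ge0$, the inequality $\|\omega(f-p_s)\|_S\le t$ means precisely that

$$p_s([a,b])\subset[1-t,1+t]\quad\text{and}\quad p_s([c,d])\subset[\mu-t/w,\ \mu+t/w]. \tag{6}$$

We denote the union of the two intervals on the right by

$$J(\mu,w,t):=[1-t,1+t]\cup[\mu-t/w,\ \mu+t/w].$$

## 4. Optimal indefinite polynomial preconditioners

If $s\in\Pi_{l-1}$ is nonzero, then $p_s$ is nonconstant. Hence

$$[\bar a,\bar b]:=p_s([a,b])\quad\text{and}\quad[\bar c,\bar d]:=p_s([c,d]) \tag{7}$$

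are nondegenerate intervals. We set $\kappa(s):=\kappa(p_s(S))$. By (iii), $\kappa(\alpha s)=\kappa(s)$ for $\alpha>0$. The next two notions are those of [4, Definitions 1 and 2].

**Definition.** *A polynomial $s\in\Pi_{l-1}$ is an indefinite polynomial preconditioner if $s>0$ on $S$, or equivalently if $\bar d<0<\bar a$. It is optimal if it minimizes $\kappa(s)$ among all indefinite polynomial preconditioners in $\Pi_{l-1}$.*

As in [4], the parameter domain and the objective function are

$$\Gamma_l:=\{(\mu,w)\mid w>0,\ \ \gamma_l(\mu,w)<1,\ \ \mu+\gamma_l(\mu,w)/w<0\},$$

$$g_l(\mu,w):=\kappa\big(J(\mu,w,\gamma_l(\mu,w))\big),\qquad(\mu,w)\in\Gamma_l.$$

Let $(\mu,w)\in\Gamma_l$. By (6) with $t=\gamma_l(\mu,w)$, and by (ii),

$$s_l^\star(\cdot\,;\mu,w)\text{ is an indefinite polynomial preconditioner with }\ \kappa\big(s_l^\star(\cdot\,;\mu,w)\big)\le g_l(\mu,w). \tag{8}$$

**Theorem** (Freund [4, Theorem 4]). *Let $S$ be as in (1), and let $l\ge1$.*

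*a) Let $s\in\Pi_{l-1}$ be an indefinite polynomial preconditioner. With the numbers (7), put*

$$\mu_1:=\frac{\bar d+\bar c}{\bar b+\bar a},\qquad w_1:=\frac{\bar b-\bar a}{\bar d-\bar c},\qquad s^\star:=s_l^\star(\cdot\,;\mu_1,w_1).$$

*Then $(\mu_1,w_1)\in\Gamma_l$, the polynomial $s^\star$ is an indefinite polynomial preconditioner, and*

$$\kappa(s^\star)\le g_l(\mu_1,w_1)\le\kappa(s). \tag{9}$$

*The last inequality is strict unless $s^\star\equiv 2s/(\bar a+\bar b)$.*

*b) The function $g_l$ attains its minimum on $\Gamma_l$.*

*c) For every minimizer $(\mu_0,w_0)$ of $g_l$, the polynomial $s_l^\star(\cdot\,;\mu_0,w_0)$ is an optimal indefinite polynomial preconditioner. Conversely, every optimal one is a positive multiple of a polynomial of this form.*

**Proof:** We begin with part a). Multiplying $s$ by a positive number changes none of $\mu_1$, $w_1$, $\kappa(s)$, so we may assume that $\bar a+\bar b=2$. With $h:=(\bar b-\bar a)/2$, we then have

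$$[\bar a,\bar b]=[1-h,1+h],\qquad[\bar c,\bar d]=[\mu_1-h/w_1,\ \mu_1+h/w_1].$$

By (6), $\gamma:=\gamma_l(\mu_1,w_1)\le h$. Thus $1-\gamma\ge\bar a>0$ and $\mu_1+\gamma/w_1\le\bar d<0$, which means that $(\mu_1,w_1)\in\Gamma_l$. Furthermore,

$$J(\mu_1,w_1,\gamma)\subset J(\mu_1,w_1,h)=p_s(S).$$

Together with (8) and (ii), this shows that $s^\star$ is an indefinite polynomial preconditioner and that (9) holds.

If $s\not\equiv s^\star$, the Proposition gives $\gamma<h$. Then $J(\mu_1,w_1,\gamma)$ lies in the interior of $p_s(S)$ and does not contain $0$. Part b) of the Lemma yields $g_l(\mu_1,w_1)<\kappa(s)$.

Next, we show that an optimal preconditioner exists. The set

$$C:=\{s\in\Pi_{l-1}\mid s\ge0\text{ on }S,\ \|s\|_S=1\}$$

is compact and contains a positive multiple of every indefinite polynomial preconditioner. Let $m:=\inf_{s\in C}\kappa(s)$, and choose $s_j\in C$ with $\kappa(s_j)\to m$ and $s_j\to s_0\in C$.

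The endpoints of the intervals (7) for $s_j$ converge to those for $s_0$, and the limiting intervals are nondegenerate. For each $\rho>1$ we therefore have $p_{s_0}(S)\subset\big(p_{s_j}(S)\big)_\rho$ for all large $j$. By (ii) and part a) of the Lemma, $\kappa(s_0)\le\rho\,\kappa(s_j)$. Letting $j\to\infty$ and then $\rho\to1$ gives $\kappa(s_0)=m$.

The constant polynomial $1$ belongs to $C$, so $m\le\kappa(S)<1$ by (4). In view of (i), $0\notin p_{s_0}(S)$. Hence $s_0>0$ on $S$, and $s_0$ is an optimal indefinite polynomial preconditioner.

Finally, let $s$ be any optimal preconditioner, with parameters $(\mu_1,w_1)$ as in a). For every $(\mu,w)\in\Gamma_l$, (9) and (8) give

$$g_l(\mu_1,w_1)\le\kappa(s)=m\le\kappa\big(s_l^\star(\cdot\,;\mu,w)\big)\le g_l(\mu,w). \tag{10}$$

Thus $(\mu_1,w_1)$ minimizes $g_l$, which proves b). The choice $(\mu,w)=(\mu_1,w_1)$ shows that the minimum equals $m$. For any minimizer $(\mu_0,w_0)$, (10) then yields $\kappa(s_l^\star(\cdot\,;\mu_0,w_0))=m$, which is the first assertion of c). Since $g_l(\mu_1,w_1)=\kappa(s)$, part a) shows that $s$ is a positive multiple of $s_l^\star(\cdot\,;\mu_1,w_1)$, which is the second. ■

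**Remark 2.** In [4], the exceptional case in a) is printed as $s^\star\equiv s$, and the normalization $\bar a+\bar b=2$ is introduced only in the proof. Without this normalization, the printed statement is false. For $l=1$, all positive constants have the same $\kappa(s)$ and the same $s^\star$, but only one of them equals $s^\star$. The exception stated above is exact, since $\kappa(s^\star)=\kappa(s)$ whenever it occurs.

**Remark 3.** In [4, (67) and (69)], the inclusions (6) for $s=s_l^\star$ and $t=\gamma_l$ are taken to be equalities, and $g_l$ is accordingly identified with $\kappa(s_l^\star)$. The inclusions can be proper. In the example of [4, Remark 7], take $S=[1,3]\cup[-2,-1]$, $l=2$, $\mu=-2$, and $w=1/10$. Then $s_2^\star(\lambda)=2(4-\lambda)/7$ and $\gamma_2=1/7$. The image of $[-2,-1]$ is $[-24/7,-10/7]$, while the enclosing interval is $[-24/7,-4/7]$.

Our proof uses only the inequality (8). By (10), parts b) and c) also hold if $\kappa(s_l^\star(\cdot\,;\mu,w))$ is taken as the definition of $g_l$.

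**Remark 4.** In [4], part b) is inferred from the continuity of $g_l$ and its limits at finite boundary points of $\Gamma_l$ with $w>0$. This alone does not prevent a minimizing sequence from escaping, because $\Gamma_l$ is unbounded. Indeed, fix $\theta$ with $(b-a)/(b+a)<\theta<1$, and let $M>2|c|/(a+b)$. The trial polynomial $s\equiv2/(a+b)$ gives $\gamma_l(-M,\theta/M)<\theta$, so $(-M,\theta/M)\in\Gamma_l$. The difficulty does not arise on the compact set $C$.

## 5. Conclusions

All three parts of Freund's theorem, with the normalization of Remark 2 made explicit, follow from the definition (2). The growth bound for polynomials yields the existence of an optimal preconditioner, the product (3) yields the strict comparison, and the chain (10) transfers existence to the two-parameter family. The theta function formula of [4] remains useful for evaluating $g_l$ numerically, but the theorem does not depend on it.
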